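# Learning Assortments under Markov Chain Choice: One-vs-All Identities, General Contexts, and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment selection when customers follow an unknown *Markov chain choice model* and only their final purchase is observed. Published regret bounds for this model grow as $T^{2/3}$ and do not allow contexts. We determine the minimax regret for $N$ items and every capacity $2\le K\le N/2$, once the horizon passes a polynomial threshold. Firstly, when the chain depends on a context through a function from a large finite class $\mathcal F$, the rate is $\Theta(N\sqrt{T\log|\mathcal F|})$. Secondly, for one arbitrary unknown chain, the rate is $N\sqrt{KT}$ up to logarithmic factors. This exceeds by $\sqrt K$ the rate that a count of parameters suggests. Both upper bounds hold for all downward-closed constraints and are free of condition numbers. They rest on a one-vs-all decomposition of the optimal revenue into the probabilities of visiting single items.

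## 1 INTRODUCTION

A recommender or retailer can display only a few of its items. A customer who does not find her first choice may take a substitute or leave, so the value of showing one item depends on what is shown beside it. These substitution patterns must be learned from purchases, and they vary from one customer to the next.

The *Markov chain choice model* (Blanchet et al., 2016) describes substitution as a random walk that stops at the first available item. It contains the multinomial logit (MNL) model and gives every pair of items its own substitution rate. Yet its learning theory lags far behind that of MNL. The walk is hidden, and the purchase probabilities involve the inverse of a matrix that can be arbitrarily ill-conditioned. The best guarantees we know of are of order $\mathrm{poly}(N)\,T^{2/3}$, up to logarithms, for a single fixed chain (Gallego and Lu, 2021; Li et al., 2025). Extending contextual assortment learning to choice models beyond MNL was raised as an open direction by Chen et al. (2020).

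In this paper, we find the statistical price of learning under Markov chain choice, with and without contexts. We show that a chain which overstates its own optimal revenue must violate a bilinear identity of dimension $N(N+1)$. This gives a contextual regret bound with a small explicit constant (Section 3). Without contexts, we show that the leading term of the regret pays for only about $K$ of the chain's $N^2$ parameters (Section 4). We then prove lower bounds that match the first result up to a constant and the second up to logarithms (Section 5).

## 2 MARKOV CHAIN CHOICE

**Models** The items are $[N]=\{1,\dots,N\}$, and $0$ denotes leaving without a purchase. A *model* $M=(\lambda,P)$ consists of an initial distribution and a transition matrix on $\{0,\dots,N\}$. State $0$ is absorbing and can be reached from every state. Nothing else is assumed. When the assortment $S\subseteq[N]$ is offered, the customer chooses the first state of her walk that lies in $S\cup\{0\}$, counting the initial state. Denote the law of this choice by $p_M(\cdot|S)$. Given revenues $r\in[0,1]^N$ and $r_0=0$, the expected revenue is
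$$R_M(S)=\sum_i p_M(i|S)\,r_i .$$
A *forecast* $q$ assigns to each $S$ an arbitrary distribution $q(\cdot|S)$ on $S\cup\{0\}$, and $R_q(S)$ is defined in the same way.

**Data** In round $t$ the learner sees a context $x_t$, revenues $r_t$, and a nonempty family $\mathcal S_t$ of feasible assortments. These may be chosen adversarially given the past. The family is *downward closed*: subsets of feasible sets are feasible. The main example is *capacity $K$*, the family of all sets with at most $K$ items. The learner offers $S_t\in\mathcal S_t$ and observes only $y_t\sim p_{M_t}(\cdot|S_t)$.

**Learning** Performance is measured by
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_{S\in\mathcal S_t}R_{M_t}(S)-R_{M_t}(S_t)\Big].$$
In the *contextual* problem, $M_t=f^*(x_t)$ for an unknown member $f^*$ of a known class $\mathcal F$ of maps from contexts to models. In the *non-contextual* problem, the revenues and the family are fixed, and $M_t=M$ is one arbitrary unknown model. Logarithms are natural unless marked otherwise, and $C$ denotes a universal constant.

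## 3 LEARNING WITH CONTEXTS

### 3.1 One-vs-All Identities

We replace the multiclass question of which item is bought by $N$ binary questions: would the walk, if never stopped, visit item $j$? For a model $M$, let $H_{ij}$ be the probability that the walk started at $i$ ever visits $j\in[N]$. Thus $H_{jj}=1$ and $H_{0j}=0$. Let $a_j=\sum_i\lambda_iH_{ij}$.

**Lemma 3.1.** *For every assortment $S$ and item $j$,*
$$\sum_i p_M(i|S)\,H_{ij}\le a_j,\qquad\text{with equality if } j\in S. \tag{1}$$

Solving these equations for $p_M(\cdot|S)$ is unstable. The next lemma shows that the *optimal* revenue is nevertheless a bounded, nonnegative combination of the binary questions.

**Lemma 3.2.** *Fix $r$ and a downward-closed family. Every model $M$ has an optimal assortment $S_M$ and weights $c\in[0,1]^N$, supported on $S_M$, such that $\sum_j c_jH_{ij}\le1$ for all $i$, and $\sum_jc_jH_{ij}=r_i$ for all $i\in S_M\cup\{0\}$.*

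Both lemmas are proved in Appendix A.1. Fix one such pair $(S_M,c)$ for each model. For an assortment $S$ and a forecast $q$, define
$$w_{M,S}(i)=\sum_{j\in S}c_jH_{ij},\qquad u_M(i,j)=c_j(a_j-H_{ij}),\qquad \phi_q(S)(i,j)=q(i|S)\,\mathbb I[j\in S].$$
The function $w_{M,S}$ takes values in $[0,1]$. The vectors $u_M$ and $\phi_q(S)$ have dimension $D=N(N+1)$. By Lemma 3.1,
$$\langle u_M,\phi_q(S)\rangle=\sum_i\big(p_M(i|S)-q(i|S)\big)\,w_{M,S}(i). \tag{2}$$
By Lemma 3.2, $w_{M,S_M}$ agrees with $r$ on $S_M\cup\{0\}$. Equation 2 therefore has two consequences:
$$\langle u_M,\phi_q(S_M)\rangle=R_M(S_M)-R_q(S_M),\qquad |\langle u_M,\phi_q(S)\rangle|\le \mathrm{TV}\big(p_M(\cdot|S),q(\cdot|S)\big)\ \ \forall S. \tag{3}$$
One bilinear form thus measures a model's optimism at its own assortment and gives evidence against the model at every other assortment.

### 3.2 Regret Bound

Suppose that a forecaster supplies a forecast $q_t$ before $S_t$ is drawn, and that for a known $\mathcal E>0$,
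$$\mathbb E\sum_{t=1}^T\mathrm{KL}\big(p_{M_t}(\cdot|S_t)\,\|\,q_t(\cdot|S_t)\big)\le\mathcal E. \tag{4}$$
Following the estimation-to-decisions rule of Foster et al. (2021), draw $S_t$ from a distribution $\pi$ on $\mathcal S_t$ that minimizes
$$\sup_M\ \mathbb E_{S\sim\pi}\Big[R_M(S_M)-R_M(S)-\gamma\,\mathrm{TV}^2\big(p_M(\cdot|S),q_t(\cdot|S)\big)\Big]. \tag{5}$$
For finite $\mathcal F$, the supremum may be restricted to the models $f(x_t)$, which makes this a finite linear program.

**Theorem 3.3.** *With $\gamma=(N+2)\sqrt{T/(2\mathcal E)}$, this rule has $\mathrm{Reg}_T\le(N+2)\sqrt{T\mathcal E/2}$. For any finite class with $|\mathcal F|\ge2$, the Bayesian mixture forecaster gives*
$$\mathrm{Reg}_T\le(N+2)\sqrt{\tfrac12\,T\log|\mathcal F|}.$$

Appendix A.2 gives the proof. The bound holds for every horizon, and the forecasts need not come from a Markov chain.

## 4 LEARNING WITHOUT CONTEXTS

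A single chain has about $N^2$ parameters, so Theorem 3.3 suggests a regret near $N^2\sqrt T$. The true rate is smaller.

**Theorem 4.1.** *Let $N\ge2$ and $T\ge3$. Fix any revenues and any downward-closed family whose sets have at most $K\le N$ items. There is a learner that, for every model $M$, satisfies*
$$\mathrm{Reg}_T\le C\,N\sqrt{KT\log(N\log T)}+C\,N^4K^4\log^3(NT).$$

The proof is in Appendix A.3. The idea is that a short look at singletons and pairs determines $H$ roughly, on the entries that can affect a purchase. After that, $w_{M,S}$ is nearly a function of $(S_M,c)$, which has at most $K$ continuous coordinates. The rest of $H$ enters Equation 2 only through a product of two errors.

## 5 LOWER BOUNDS

Both lower bounds use one construction. It hides about $N^2/d$ separate $d$-dimensional linear bandits, which we call *cells*, in a chain with $N$ items.

**Lemma 5.1.** *Let $N\ge64$, let the capacity satisfy $2\le K\le N/2$, and let $d$ be an integer with $1\le d\le\max\{1,K/4\}$. Put $\varepsilon_0=1/(32N^6)$ and $\kappa=1/(8N^4)$. There are revenues, an integer $W$ with*
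$$\max\{16,\ N^2/(128d)\}\le W\le N^2/(32d),$$
*and models $M_z$ indexed by $z=(z_1,\dots,z_W)$, $z_v\in[-\varepsilon_0,\varepsilon_0]^d$, with the following properties. Certain feasible assortments, called regular, are partitioned into $W$ cells. For constants $R_0$ and $\rho_v\in[1-1/N,1]$, and for every $z$:*

*(a) The largest revenue in cell $v$ is $R_0+\rho_v\|z_v\|_1$.*

*(b) Every irregular feasible assortment has revenue at most $R_0-\kappa$.*

*(c) Each law $p_{M_z}(\cdot|S)$ is affine in $z$, and its support does not depend on $z$. For a coordinate $\zeta$ of $z_v$, let*
$$I_\zeta(S)=\sum_y\frac{(\partial_\zeta\, p_{M_z}(y|S))^2}{p_{M_z}(y|S)} .$$
*Then $I_\zeta(S)\le10$ in cell $v$, $I_\zeta(S)=0$ in the other cells, and $I_\zeta(S)\le32N^5$ for irregular $S$.*

The construction is in Appendix A.4. Taking $d=1$, and letting the context move the best cell at random, shows that Theorem 3.3 is tight.

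**Theorem 5.2.** *Let $N\ge64$, $2\le K\le N/2$, $Q\ge N^5$, and $T\ge N^{24}\log Q$. There are fixed revenues, i.i.d. contexts, and a class with $|\mathcal F|=Q$ such that, under capacity $K$, every learner has*
$$\mathrm{Reg}_T\ge\frac{N\sqrt{T\log Q}}{4000}\qquad\text{for some } f^*\in\mathcal F.$$

Without contexts we take $d$ of order $K$. The learner must then compare the $\ell_1$ norms of the cells, which is almost as hard as learning every cell.

**Theorem 5.3.** *Let $N\ge64$, $2\le K\le N/2$, and $T\ge N^{24}$. There are revenues such that, in the non-contextual problem with capacity $K$, every learner has*
$$\mathrm{Reg}_T\ge \frac{N\sqrt{KT}}{C\log^2N}\qquad\text{for some model } M.$$

The proofs are in Appendices A.5 and A.6. For $T\ge N^{24}$, the second term of Theorem 4.1 is at most a constant times the first. We thus obtain both rates.

**Corollary 5.4.** *In the ranges of Theorems 5.2 and 5.3, the minimax regret under capacity $K$ is $\Theta(N\sqrt{T\log Q})$ for the worst class of size $Q$. Without contexts it is $N\sqrt{KT}$, up to factors polynomial in $\log N$ and $\log\log T$.*

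## 6 RELATED WORK

**Markov Chain Choice** Blanchet et al. (2016) developed the model and solved its unconstrained assortment problem. Désir et al. (2020) showed that the capacitated problem is APX-hard even when the chain is known. Gupta and Hsu (2020) identified the parameters from exact choice probabilities on small assortments. The closest works on regret are the explore-then-commit methods of Gallego and Lu (2021), without constraints, and Li et al. (2025), with constraints. Theorem 4.1 improves their $T^{2/3}$ dependence to $\sqrt T$, and Theorem 5.3 fixes the dependence on $N$ and $K$. Those works also provide efficient estimators, which we do not.

**Logit Bandits** For MNL with bounded weights, the non-contextual rate is $\widetilde\Theta(\sqrt{NT})$ when $K\le N/4$ (Agrawal et al., 2019; Chen and Wang, 2018). General substitution therefore costs a further factor of about $\sqrt{NK}$. Chen et al. (2020) treat linear contextual MNL, and Zhang and Luo (2024) treat MNL with general function classes. Qin and Zhang (2026) study general function classes for semi-bandits, where each chosen item gives its own feedback. None of these results covers Markov chain choice.

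**Upper Bound Techniques** Equation 5 and its analysis by minimax duality follow Foster et al. (2021). Equation 3 is a low-rank witness condition in the spirit of Sun et al. (2019). Lemma 3.1 is the strong Markov property, and Lemma 3.2 is a form of the Riesz decomposition. Our contribution is to show that together they give such a condition although the walk is hidden. Theorem 4.1 uses the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016), quantized learning targets (Dong and Van Roy, 2018), and the passage from Bayesian to worst-case regret (Bubeck et al., 2015).

**Lower Bound Techniques** The change of measure follows Auer et al. (2002). Our chain contains a list of equally good prices, as in lower bounds for posted pricing (Kleinberg and Leighton, 2003). Moment matching for the $\ell_1$ norm is due to Lepski et al. (1999) and Cai and Low (2011). The standard contextual lower bound (Agarwal et al., 2012) loses a logarithm of the number of actions. Ito (2024) addressed a similar loss for bandits with expert advice. We avoid it by a counting argument over random contexts.

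## 7 CONCLUSIONS

We have determined the minimax regret of capacitated assortment selection under Markov chain choice, up to a constant with contexts and up to logarithms without them. The results are statistical. Equation 5 can have exponential size, and the learner of Theorem 4.1 is obtained by duality. Our lower bounds need $K\le N/2$ and a long polynomial horizon, whose exponent we have not optimized. The optimal rates for short horizons and for unconstrained assortments remain open.

### References

A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

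J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. *Operations Research*, 2016.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.

X. Chen, Y. Wang, and Y. Zhou. Dynamic assortment optimization with changing contextual information. *JMLR*, 2020.

A. Désir, V. Goyal, D. Segev, and C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science*, 2020.

S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

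K. Fan. Minimax theorems. *PNAS*, 1953.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

G. Gallego and W. Lu. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. SSRN preprint, 2021.

A. Gupta and D. Hsu. Parameter identification in Markov chain choice models. *Theoretical Computer Science*, 2020.

S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

S. Li, Q. Luo, Z. Huang, and C. Shi. Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research*, 2025.

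H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes. *COLT*, 2019.

M. Zhang and H. Luo. Contextual multinomial logit bandits with general value functions. arXiv:2402.08126, 2024.

## A Proofs and Derivations

We use the standard inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q)$, together with two known facts.

**Minimax theorem** (Fan, 1953). Let $\mathcal A$ be finite, let $\Theta$ be any set, and let $g:\mathcal A\times\Theta\to\mathbb R$ be bounded. Then
$$\min_\pi\sup_\theta\mathbb E_{a\sim\pi}\,g(a,\theta)=\sup_\mu\min_a\mathbb E_{\theta\sim\mu}\,g(a,\theta),$$
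where $\mu$ ranges over finitely supported distributions.

**Decoupling** (Russo and Van Roy, 2016). Let $(u,\phi)$ be a finitely supported random pair of vectors in $\mathbb R^D$. Let $\phi'$ be independent of $u$ and have the law of $\phi$. Then
$$\mathbb E\langle u,\phi\rangle\le\sqrt{D\,\mathbb E\langle u,\phi'\rangle^2}. \tag{6}$$
To see this, put $\Sigma=\mathbb E\,\phi\phi^\top$. Since $\phi$ lies in the range of $\Sigma$, Cauchy–Schwarz gives $(\mathbb E\langle u,\phi\rangle)^2\le\mathbb E[u^\top\Sigma u]\;\mathbb E[\phi^\top\Sigma^+\phi]$. The last factor is the rank of $\Sigma$.

### A.1 Proof of Lemmas 3.1 and 3.2: One-vs-All Identities

Let $\tau$ be the first time at which the walk is in $S\cup\{0\}$. By the strong Markov property, the left side of Equation 1 is the probability of visiting $j$ at time $\tau$ or later. This is at most $a_j$. If $j\in S$, no visit to $j$ precedes $\tau$, so equality holds. This proves Lemma 3.1.

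For Lemma 3.2, let $S=S_M$ be an optimal assortment that is minimal under inclusion. Let $V(i)\in[0,1]$ be the expected revenue of $S$ when the walk starts at $i$. Then $V=r$ on $S\cup\{0\}$.

Let $\bar P$ be the restriction of $P$ to $[N]$. All items are transient, so $G=(I-\bar P)^{-1}$ exists. Its entries are expected numbers of visits, and hence $G_{ij}=H_{ij}G_{jj}$. The vector $g=(I-\bar P)V$ vanishes outside $S$, by conditioning on the first step. Put $c_j=G_{jj}g_j$. Then $V=Gg$ reads
$$V(i)=\sum_{j\in S}c_jH_{ij},$$
which also holds for $i=0$.

It remains to bound $c_j$ for $j\in S$. Let $S'=S\setminus\{j\}$. Both $R_M(S)$ and $R_M(S')$ equal the expectation of $V$ at the chosen state. Applying the equality in Lemma 3.1 to both sets gives
$$R_M(S)-R_M(S')=c_j\Big(a_j-\sum_ip_M(i|S')H_{ij}\Big).$$
The left side is positive, because $S'$ is feasible and $S$ is minimal. The bracket is nonnegative by Lemma 3.1. Hence $c_j>0$ for all $j\in S$. Finally, $c_j=c_jH_{jj}\le V(j)\le1$. ∎

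### A.2 Proof of Theorem 3.3: Contextual Upper Bound

Fix a round and its forecast $q$. Let $\mu$ be a finitely supported distribution over models, and draw $M,M'$ independently from $\mu$. Write
$$\delta^2=\mathbb E\,\mathrm{TV}^2\big(p_M(\cdot|S_{M'}),q(\cdot|S_{M'})\big).$$
Since $S_M$ and $S_{M'}$ have the same law,
$$\mathbb E[R_M(S_M)-R_M(S_{M'})]=\mathbb E[R_M(S_M)-R_q(S_M)]+\mathbb E[R_q(S_{M'})-R_M(S_{M'})].$$
By Equations 3 and 6, the first term is at most $\sqrt D\,\delta$. The second is at most $\delta$, since revenues lie in $[0,1]$. Their sum is at most
$$(N+2)\,\delta\le\gamma\delta^2+\frac{(N+2)^2}{4\gamma}.$$
This holds for every $\mu$. By the minimax theorem, the minimum of Equation 5 is at most $(N+2)^2/(4\gamma)$.

Now take $M=M_t$, sum over rounds, and apply Pinsker's inequality and Equation 4:
$$\mathrm{Reg}_T\le\frac{T(N+2)^2}{4\gamma}+\frac{\gamma\mathcal E}2=(N+2)\sqrt{T\mathcal E/2}.$$

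For finite $\mathcal F$, let $q_t(\cdot|S)$ be the average of $p_{f(x_t)}(\cdot|S)$ with weights proportional to $\prod_{s<t}p_{f(x_s)}(y_s|S_s)$. The product of the forecasts telescopes, so
$$\prod_tq_t(y_t|S_t)\ge|\mathcal F|^{-1}\prod_tp_{M_t}(y_t|S_t).$$
Taking logarithms and expectations gives Equation 4 with $\mathcal E=\log|\mathcal F|$. ∎

### A.3 Proof of Theorem 4.1: Non-Contextual Upper Bound

There are finitely many deterministic $T$-round policies. By the minimax theorem, it suffices to give, for each finitely supported prior, a policy whose Bayesian regret obeys the bound. Set
$$L=\lceil(N+1)\log(2KT+1)\rceil,\qquad \xi=\frac1{4K^2L},\qquad n=\lceil2\xi^{-2}\log(2N^2T)\rceil .$$

**The policy** First offer every feasible singleton and pair $n$ times. This takes at most $N^2n\le CN^4K^4\log^3(NT)$ rounds, and we are done if it exhausts the horizon. Let $\mathcal G$ be the set of models whose item purchase probabilities on these sets are all within $\xi/2$ of the observed frequencies. There are at most $N^2$ such probabilities, so Hoeffding's inequality gives $\mathbb P(M\notin\mathcal G)\le1/T$. This event adds at most $1$ to the regret.

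Let $\mu$ be the posterior conditioned on $M\in\mathcal G$. (If that event has posterior probability zero, act arbitrarily.) Run Thompson sampling with prior $\mu$: in each round, draw $S_t$ from the current posterior law of $S_M$. It remains to bound the Bayesian regret of at most $T$ such rounds when $M\sim\mu$.

**A coarse witness** Fix a model $M^\circ$ in the support of $\mu$, with hitting probabilities $H^\circ$. Let $M$ and $M'$ be any models in the support, and let $H$ belong to $M$. Take distinct items $i,j$ in a feasible set $S$. Let $b,b^\circ,b'$ be the probabilities of choosing $i$ from $\{i,j\}$ under $M,M^\circ,M'$. Lemma 3.1 gives
$$bH_{ij}=p_M(j|\{j\})-p_M(j|\{i,j\}),$$
and likewise for $M^\circ$. Hence $|bH_{ij}-b^\circ H^\circ_{ij}|\le2\xi$. Also $b'$ is within $\xi$ of both $b$ and $b^\circ$, and $p_{M'}(i|S)\le b'$. Therefore
$$p_{M'}(i|S)\,|H_{ij}-H^\circ_{ij}|\le4\xi .$$
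For $i\in\{0,j\}$ the left side is zero.

Let $\tilde c$ be the weights of $M$ rounded down to multiples of $1/(KL)$, and define
$$Z_1=(S_M,\tilde c),\qquad \hat w_S(i)=\min\Big\{1,\sum_{j\in S}\tilde c_jH^\circ_{ij}\Big\}.$$
The function $\hat w_S$ depends on $M$ only through $Z_1$. The difference $|w_{M,S}(i)-\hat w_S(i)|$ is at most $1$, and also at most $1/L+\sum_{j\in S}|H_{ij}-H^\circ_{ij}|$. Thus
$$\sum_ip_{M'}(i|S)\big(w_{M,S}(i)-\hat w_S(i)\big)^2\le\frac1L+4K^2\xi=\frac2L. \tag{7}$$
By linearity, the same holds when $p_{M'}$ is replaced by any mixture of models in the support.

**A fine description** Let $\tilde u$ be $u_M$ rounded down to multiples of $1/(KT)$, and put $Z_2=(Z_1,\tilde u)$. The entries of $u_M$ lie in $[-1,1]$ and vanish unless $j\in S_M$. The Shannon entropies therefore satisfy
$$\mathrm{Ent}(Z_1)\le K\log\big((N+1)(KL+1)\big),\qquad \mathrm{Ent}(Z_2)\le\mathrm{Ent}(Z_1)+KL. \tag{8}$$

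**One round** Let $\mathbb E_t$ condition on the history before round $t$. Define
$$q=\mathbb E_t\,p_M,\qquad q_k=\mathbb E_t[p_M|Z_k]\quad(k=1,2),\qquad \bar u=\mathbb E_t[u_M|Z_1].$$
Given the history, $S_t$ is independent of $M$ and has the law of $S_M$. So the conditional regret is $\mathbb E_t[R_M(S_M)-R_q(S_M)]$. Since $Z_1$ determines $S_M$, Equations 3 and 6 show that this equals
$$\mathbb E_t\langle\bar u,\phi_q(S_M)\rangle\le\sqrt{D\,\mathbb E_t\langle\bar u,\phi_q(S_t)\rangle^2}. \tag{9}$$

Fix a feasible $S$ and drop it from the notation. Let $U(i)=\sum_{j\in S}u_M(i,j)$, and define $\tilde U$ from $\tilde u$ in the same way. Then $\|U-\tilde U\|_\infty\le1/T$.

Lemma 3.1 says that $\langle p_M,U\rangle=0$, so $|\langle p_M,\tilde U\rangle|\le1/T$. As $Z_2$ determines $\tilde U$, averaging given $Z_2$ yields $|\langle q_2,\tilde U\rangle|\le1/T$. Hence $|\langle q_2,U\rangle|\le2/T$.

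The function $U$ is a constant minus $w=w_{M,S}$. Consequently
$$\langle u_M,\phi_q(S)\rangle=\langle q,U\rangle=\langle q_2-q,\hat w\rangle+\langle q_2-q,w-\hat w\rangle+\langle q_2,U\rangle .$$
Average this identity given $Z_1$. The first term becomes $\langle q_1-q,\hat w\rangle$, whose square is at most $\frac12\mathrm{KL}(q_1\|q)$. For the second term, Cauchy–Schwarz and Equation 7 give
$$\langle q_2-q,w-\hat w\rangle^2\le\sum_i\big(\sqrt{q_2(i)}-\sqrt{q(i)}\big)^2\cdot2\sum_i\big(q_2(i)+q(i)\big)\big(w(i)-\hat w(i)\big)^2\le\frac8L\,\mathrm{KL}(q_2\|q).$$
By Jensen's inequality,
$$\langle\bar u,\phi_q(S)\rangle^2\le\frac32\,\mathrm{KL}(q_1\|q)+\frac{24}L\,\mathbb E_t\big[\mathrm{KL}(q_2\|q)\,\big|\,Z_1\big]+\frac{12}{T^2}.$$

**Summing** At $S=S_t$, the quantity $\mathbb E_t\mathrm{KL}(q_k\|q)$ is the mutual information between $Z_k$ and $(S_t,y_t)$ given the history. By the chain rule, its expected sum over $t$ is at most $\mathrm{Ent}(Z_k)$. Equation 8 now gives
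$$\sum_t\mathbb E\langle\bar u,\phi_q(S_t)\rangle^2\le\frac32\mathrm{Ent}(Z_1)+\frac{24}L\mathrm{Ent}(Z_2)+12\le CK\log(N\log T).$$
Sum Equation 9 over $t$ and apply Cauchy–Schwarz. The regret of Thompson sampling is at most $\sqrt{DT\cdot CK\log(N\log T)}$, as required. ∎

### A.4 Proof of Lemma 5.1: The Hard Models

**Items** Put
$$J=\lfloor N/4\rfloor,\qquad B=\lfloor N/(8d)\rfloor,\qquad \alpha=N^{-3},\qquad \beta=\frac1{4N^5},\qquad \eta_j=\frac12+j\beta .$$
We use three kinds of items:

- $K-1-d$ *anchors*, each with revenue $1$.
- $\ell=2dB$ *sources*, each with revenue $1$. They form $B$ blocks, and each block consists of $d$ pairs.
- *Price items* $e_1,\dots,e_J$, where $e_j$ has revenue $1/(2\eta_j)\in[1-N^{-4},1]$.

These number at most $N$. Any remaining items have revenue $0$, are never visited, and lead to state $0$.

Cells are indexed by $v=(b,j)\in[B]\times[J]$, so $W=BJ$ lies in the stated range. For the two sources $i^+,i^-$ in the $k$th pair of block $b$, set $\theta_{i^\pm j}=\pm(z_{(b,j)})_k$.

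**Transitions** Anchors lead to $0$. The price items form a line $e_1\to\dots\to e_J\to0$. From a source, the walk hops to each source in the other blocks with probability $\alpha$. The total hop probability is $\alpha'=\alpha(\ell-2d)\le N^{-2}$. Otherwise the walk *exits*. An exit from source $i$ lands in $\{e_1,\dots,e_j\}$ with probability $\eta_j-2N\theta_{ij}$, for each $j$, and at $0$ with the remaining probability. These cumulative probabilities lie in $[0,1]$ and increase in $j$, because $4N\varepsilon_0=\beta/2$.

The walk starts at each anchor and each source with probability $1/(2N)$. With probability $1/2$, its initial state is drawn by an exit with cumulative probabilities $\eta_j$. Otherwise it starts at $0$.

**Choice probabilities** Suppose that $S$ contains $a$ anchors and the set $A$ of sources. Let $s(A)/(2N)$ be the probability of buying a source. Let $\omega_i(A)/(2N)$ be the probability of exiting from source $i$ before any purchase. Neither depends on $z$.

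By symmetry $\omega_i(\emptyset)=1$, and offering sources can only lower $\omega_i$. Hence $\omega_i(A)\in[1-\alpha',1]$ for $i\notin A$, while $\omega_i(A)=0$ for $i\in A$. The total probability of an exit is
$$\psi(A)=\frac12+\frac{\ell-s(A)}{2N}\in\Big[\frac12,1\Big].$$
If $e_j\in S$, the probability of buying a price item with index at most $j$ is
$$F_j=\psi(A)\,\eta_j-\sum_i\omega_i(A)\,\theta_{ij}. \tag{10}$$
The last sum has absolute value at most $N\varepsilon_0=\beta/8$.

Let $X(A)$ be the number of ordered pairs of sources in $A$ that lie in different blocks. Separate the walks that reach $A$ after zero hops, one hop, and more hops. The last group contributes at most $\ell\alpha'^2\le\alpha$ to $s(A)$. Therefore
$$0\le s(A)-\big[\,|A|(1+\alpha')-\alpha X(A)\,\big]\le\alpha. \tag{11}$$
In particular, $s(A)\le|A|+\frac12$.

**Part (a)** Call $S$ *regular in cell $(b,j)$* if it consists of all anchors, exactly $d$ sources from block $b$, and $e_j$. By symmetry, all regular sets share one value $s^*$ of $s(A)$, and Equation 11 gives $s^*\ge d(1+\alpha')$. Symmetry also shows that $\omega_i(A)$ is constant on each block other than $b$. On the unoffered sources of block $b$ it takes a value $\omega$ that is common to all regular sets.

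The $\theta_{ij}$ sum to zero over each block. So Equation 10 becomes
$$F_j=\psi(A)\,\eta_j+\omega\sum_{i\in A}\theta_{ij}. \tag{12}$$
For any assortment, define
$$\bar R(S)=\frac{a+s(A)}{2N}+\frac{\psi(A)}2=\frac14+\frac{\ell+2a+s(A)}{4N},$$
and let $R_0$ be its common value on regular sets. A regular set has revenue $R_0+\rho_v\sum_{i\in A}\theta_{ij}$, where $\rho_v=\omega/(2\eta_j)\in[1-1/N,1]$. The $d$ largest of the numbers $\pm(z_v)_k$ sum to $\|z_v\|_1$. This proves (a).

**Part (b)** If $S$ has no price item, its revenue is at most $(K+\frac12)/(2N)$. Since $R_0\ge\frac14+(K-1)/(2N)$, the claim follows in this case.

Now let $S$ be irregular and contain a price item. By Equation 10, price items earn at most $\psi(A)\eta_J+\beta/8$. So the revenue of $S$ is at most $\bar R(S)+N\beta/2$.

We have $a\le K-1-d$ and $a+|A|\le K-1$. Thus $2a+|A|\le2(K-1-d)+d$, and there are two cases.

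- If the inequality is strict, then $2a+s(A)$ is at least $\frac12$ below its regular value.
- If it is an equality, then $S$ consists of all anchors, $d$ sources, and one price item. Being irregular, it has $X(A)\ge2$. Equation 11 gives $s(A)\le s^*-\alpha$.

In both cases $\bar R(S)\le R_0-\alpha/(4N)$. Since $\alpha/(4N)-N\beta/2=\kappa$, this proves (b).

**Part (c)** If no price item is offered, the choice law does not depend on $z$. Otherwise, the probabilities of the offered price items are consecutive differences of the $F_j$, so the law is affine in $z$. The first offered price item and state $0$ each have probability at least $1/5$. Every other offered price item has probability at least $\beta/2-2\beta/8=\beta/4$. Hence the support is fixed.

A coordinate $\zeta$ of $z_{(b,j)}$ affects only $F_j$, with derivative $\omega_{i^-}(A)-\omega_{i^+}(A)\in[-1,1]$. It therefore moves at most two outcome probabilities, each at rate at most $1$. This gives $I_\zeta(S)\le8/\beta=32N^5$ for every $S$, and $I_\zeta(S)\le10$ for regular $S$. By Equation 12, regular sets in other cells are unaffected. ∎

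### A.5 Proof of Theorem 5.2: Contextual Lower Bound

Apply Lemma 5.1 with $d=1$, and set
$$\varepsilon=\frac1{40}\sqrt{\frac{W\log Q}T}\le\frac{N^{-11}}{40},\qquad n_0=\Big\lceil\frac{4T}W\Big\rceil\le\frac{5T}W\le\frac T2 .$$
Let $M^v$ be the model with $z_v=\varepsilon$ and all other coordinates zero. Each context is an independent, uniformly random map $x:[Q]\to[W]$. The class consists of the functions $f_k(x)=M^{x(k)}$ for $k\in[Q]$.

Fix a learner. Let $\mathbb P_k$ be the law of the interaction under $f_k$, and let $\mathbb P_0$ be its law when $z=0$ in every round. Let $N_k$ count the rounds in which $S_t$ is in cell $x_t(k)$, and let $E_k=\{N_k\ge n_0\}$.

**Few functions can be followed** Fix a set $\mathcal K\subseteq[Q]$ of size $m=W^2$. Let
$$Y_t=\max_v\big|\{k\in\mathcal K:x_t(k)=v\}\big|.$$
Whatever the learner does, $\sum_{k\in\mathcal K}N_k\le\sum_tY_t$. The $Y_t$ are independent, and
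$$\mathbb E\,e^{Y_t}\le W\Big(1+\frac{e-1}W\Big)^m\le e^{3m/W}.$$
Apply Markov's inequality and a union bound over $\mathcal K$. The probability that at least $m$ of the events $E_k$ occur is at most
$$Q^m\,e^{3mT/W-mn_0}\le\big(Qe^{-T/W}\big)^m\le1/Q .$$
Hence $\sum_k\mathbb P_0(E_k)\le m+1\le N^4$. We may therefore fix $k$ with $\mathbb P_0(E_k)\le N^4/Q\le Q^{-1/5}$.

**Change of measure** If the regret under $f_k$ exceeds $\varepsilon T$, we are done. Otherwise, by Lemma 5.1(b), the expected number of irregular rounds under $\mathbb P_k$ is at most $\varepsilon T/\kappa$.

Stop the interaction when the count $N_k$ reaches $n_0$, or at time $T$. The stopped transcript determines $E_k$. By Lemma 5.1(c) and $\mathrm{KL}\le\chi^2$, round $t$ contributes at most $\varepsilon^2I_\zeta(S_t)$ to the divergence, where $\zeta=z_{x_t(k)}$. So the stopped laws satisfy
$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le10\,\varepsilon^2n_0+256N^9\varepsilon^3T\le\Big(\frac{50}{40^2}+\frac{256}{40^3}\Big)\log Q\le\frac{\log Q}{20}. \tag{13}$$
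By data processing, this divergence is at least $\mathbb P_k(E_k)\log(1/\mathbb P_0(E_k))-\log2$. Since $\log 2\le(\log Q)/20$, we obtain $\mathbb P_k(E_k)\le\frac12$.

Off the event $E_k$, at least $T/2$ rounds miss the best cell, and each loses at least $\varepsilon/2$. The regret is thus at least $\varepsilon T/8$. The theorem follows from $W\ge N^2/128$. ∎

### A.6 Proof of Theorem 5.3: Non-Contextual Lower Bound

Let $h=\lceil\log_2N\rceil\ge6$. As before, $n_0=\lceil4T/W\rceil\le 5T/W\le T/2$.

**Small capacities** Suppose that $K<256h^4$. Use the models $M^v$ of Appendix A.5 without contexts, and take $\varepsilon=\frac1{40}\sqrt{W/T}$. Let $E_v$ be the event that cell $v$ is played at least $n_0$ times. At most $T/n_0\le W/4$ of these events can occur, so some $v$ has $\mathbb P_0(E_v)\le\frac14$.

Either the regret under $M^v$ exceeds $\varepsilon T$, or Equation 13 holds with $\log Q$ replaced by $1$. In the second case, Pinsker's inequality gives $\mathbb P_v(E_v)\le\frac14+\sqrt{1/40}\le\frac12$. In both cases the regret is at least $\varepsilon T/8\ge N\sqrt T/4000$. This suffices because $\sqrt K<16h^2$.

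For the rest of the proof let $K\ge256h^4$. Apply Lemma 5.1 with $d=\lfloor K/4\rfloor\ge64h^4$, and set
$$\varepsilon=\frac1{20}\sqrt{\frac WT}\le\frac{N^{-11}}{20},\qquad g=\frac{\varepsilon}{2h^{3/2}},\qquad \Delta=\frac{dg}4,\qquad n_1=\Big\lceil\frac{\Delta T}\kappa\Big\rceil .$$

**Two laws with equal moments** Let $X\sim\mathrm{Binomial}(2h,\frac12)$. Consider the laws of $\varepsilon(X-h)/h$ given that $X$ is even and given that $X$ is odd. Both are supported on $[-\varepsilon,\varepsilon]$.

For any function $\varphi$, the two conditional means of $\varphi(X)$ differ by $2^{1-2h}\sum_k(-1)^k\binom{2h}k\varphi(k)$. The sum is a finite difference of order $2h$. So the two laws have the same moments of every order below $2h$.

The second forward difference of $k\mapsto|k-h|$ is $2\,\mathbb I[k=h-1]$. Hence the mean absolute values of the two laws differ by
$$\frac\varepsilon h\binom{2h-2}{h-1}4^{1-h}\ge g .$$
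Denote the law with the larger mean absolute value by $\nu_1$, and the other by $\nu_0$.

Fix a learner. Under $\mathbb P_0$, all coordinates of $z$ are drawn independently from $\nu_0$, and the learner then interacts with $M_z$. Under $\mathbb P_v$, the coordinates of $z_v$ are drawn from $\nu_1$ instead.

**The special cell is best** By Hoeffding's inequality, the $\ell_1$ norm of any one cell is within $dg/4$ of its mean, except with probability
$$2e^{-d/(32h^3)}\le2e^{-2h}\le2/N^2 .$$
So with $\mathbb P_v$-probability at least $\frac34$, we have $\|z_v\|_1\ge\|z_{v'}\|_1+dg/2$ for all $v'\ne v$. The factor $\rho_v$ lowers the revenue of cell $v$ by at most $d\varepsilon/N$. This is at most $dg/4$, since $N\ge8d\ge8h^{3/2}$. On this event, every assortment outside cell $v$ loses at least $\Delta$. Irregular assortments always lose at least $\kappa$.

**The special cell is hidden** Stop at the first time $\tau$ at which cell $v$ has been played $n_0$ times, or irregular sets have been played $n_1$ times, or the horizon ends. We claim that the laws of the stopped transcript under $\mathbb P_0$ and $\mathbb P_v$ are within $\frac14$ in total variation.

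Change the laws of the $d$ coordinates of $z_v$ from $\nu_0$ to $\nu_1$ one at a time. By convexity of total variation, we may bound each step with all other coordinates of $z$ held fixed. Let $\zeta$ be the coordinate being changed, and let $\mathbb E^\circ$ denote expectation at $\zeta=0$. By Lemma 5.1(c), the likelihood ratio of the stopped transcript against $\zeta=0$ is the polynomial
$$\Lambda(\zeta)=\prod_{t\le\tau}(1+\zeta\sigma_t)=\sum_kb_k\zeta^k,\qquad \sigma_t=\frac{\partial_\zeta\,p(y_t|S_t)}{p(y_t|S_t)}\bigg|_{\zeta=0}.$$
Given the past and $S_t$, the variable $\sigma_t$ has mean zero and variance $I_\zeta(S_t)$, evaluated at $\zeta=0$. Call this variance $I_t$. On every path,
$$\sum_{t\le\tau}I_t\le V:=10\,n_0+32N^5n_1 .$$
Using $\Delta\le d\varepsilon/100$, $\varepsilon^2T=W/400$, and $dW\le N^2$, we get
$$\varepsilon^2V\le\frac18+32N^5\varepsilon^2+\frac{N^{11}\varepsilon}{100}\le\frac14 .$$

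For complex $\zeta$, the conditional mean of $|1+\zeta\sigma_t|^2$ is $1+|\zeta|^2I_t$. Thus the running product of the factors $|1+\zeta\sigma_t|^2e^{-|\zeta|^2I_t}$ is a supermartingale, and $\mathbb E^\circ|\Lambda(\zeta)|^2\le e^{|\zeta|^2V}$. Average this over the circle $|\zeta|=V^{-1/2}$. Parseval's identity gives
$$\sum_kV^{-k}\,\mathbb E^\circ b_k^2\le e,\qquad\text{and so}\qquad \mathbb E^\circ|b_k|\le\sqrt e\,V^{k/2}.$$
Moments of order below $2h$ cancel. The total variation of one step is therefore
$$\frac12\,\mathbb E^\circ\Big|\int\Lambda\,d(\nu_1-\nu_0)\Big|\le\sum_{k\ge2h}\varepsilon^k\,\mathbb E^\circ|b_k|\le\sqrt e\sum_{k\ge2h}2^{-k}\le\frac4{N^2}.$$
The $d$ steps contribute at most $4d/N^2\le\frac14$ in total, which proves the claim.

**Conclusion** Let $E_v$ be the event that cell $v$ has been played $n_0$ times by its stopping time $\tau$. At most $W/4$ of these events can occur, so some $v$ has $\mathbb P_0(E_v)\le\frac14$. By the claim, $\mathbb P_v(E_v)\le\frac12$.

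With $\mathbb P_v$-probability at least $\frac14$, the event $E_v$ fails and cell $v$ is best by a margin of $\Delta$. In that case, either $n_1$ irregular rounds occur and cost at least $\Delta T$, or at least $T/2$ rounds miss cell $v$ and cost at least $\Delta T/2$. Some model in the support of $\mathbb P_v$ therefore has
$$\mathrm{Reg}_T\ge\frac{\Delta T}8=\frac{d\sqrt{WT}}{1280\,h^{3/2}}\ge\frac{N\sqrt{KT}}{C\log^{3/2}N},$$
where we used $W\ge N^2/(128d)$ and $d\ge K/8$. ∎
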